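# What Functional Multi Layer Perceptrons Compute From Random Measurement Points: A Sharp Width Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract*—**In practice, the $k$ functional neurons of a functional Multi Layer Perceptron (MLP) replace integrals by averages over $m$ random measurement points. We ask which bounded functionals this sampled network approximates, in probability and uniformly on the unit ball of $L^p(\mu)$. We assume that $1<p<\infty$, that $\mu$ is atomless and that the numerical layers are unrestricted. Under Gaussian measurement noise we give a complete answer. If $k\to\infty$ and $k\log m/m\to\alpha$, the approximable functionals are the continuous functions of the Young measure of the input that use only its local mean outside a set of measure at most $\alpha$. Sampling can therefore make the network more powerful than exact integration, but too many points destroy the gain. For instance, when $p>2$, the energy $\int g^2d\mu$ is approximable if and only if $\alpha\ge1$. Without noise, the impossibility results still hold, but we do not determine the threshold.**

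## I. Introduction

Many useful features of a signal depend on its oscillations. The energy of a vibration is an example: $\sin(2\pi jx)$ has the same energy on $[0,1]$ for every integer $j\ge1$, while its integral against any fixed weight function tends to zero with $j$.

The functional MLP of Rossi, Conan-Guez and Fleuret [1] reads its input through finitely many such integrals. It is a universal approximator on compact sets [1], [2], [3], but it cannot compute the energy uniformly on a ball. However, the network that is actually run uses averages over random measurement points. In [1] and [2], the fluctuation of these averages is an error, which disappears as the number of points grows. This fluctuation depends on the energy, so it might also be useful.

In this paper, we ask whether the sampled network can compute what the exact one cannot, and how its width must compare with the number of points for this to happen. With Gaussian measurement noise, we show that each functional neuron captures the oscillations on a fraction $(\log m)/m$ of the domain, and that no choice of weight functions does asymptotically better.

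Earlier work addresses different situations. Approximation beyond norm compact sets is obtained in [4] by using weaker topologies. Random measurement points are used in [5] to recover inputs that have good sparse approximations. Networks that average *nonlinear* features of each observation are universal on probability measures [6], and [7] bounds the width they need to approximate every function of a finite point set. A functional neuron is linear in the measured values, and this restriction creates our threshold.

The closest subject is linear sketching. A bounded number of random linear forms estimate the energy to a given accuracy [8], but this fails for inputs adapted to the forms [9]. Our model lies between these cases: the input may depend on the weight functions, but not on the measurement points, and the later layers are not told the points. We know of no earlier width threshold for this model. The scale $k\log k$ is familiar as the sample size that makes least squares stable [10]. Here it is the sample size beyond which information is lost.

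Section II describes the model, section III states the results and section IV gives an example. The proofs follow the conclusion.

## II. Sampled functional MLP

### A. Exact and sampled networks

Let $\mu$ be an atomless Borel probability measure on $\Omega=\mathbb R^n$. Let $1<p<\infty$, let $q$ be the conjugate exponent, and let $B$ be the closed unit ball of $L^p(\mu)$. Weight functions belong to a fixed dense subset of $L^q(\mu)$, such as the numerical MLP. The activation function $T$ is bounded, continuous and strictly increasing.

An input $g\in B$ is observed through
$$Y_l=g(X_l)+\sigma Z_l,\qquad 1\le l\le m,$$
where the $X_l$ have law $\mu$, the $Z_l$ are standard Gaussian, and all are independent. The noise level $\sigma$ is fixed. It is positive in the curve classification experiment of [1].

Given weight functions $F=(F_1,\dots,F_k)$, the *sampled network* computes
$$\widehat H(g)=U\big(T(b_1+S_1/m),\dots,T(b_k+S_k/m)\big),\qquad S=\sum_{l=1}^mY_lF(X_l),\tag{1}$$
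where $U$ is a numerical MLP of any size with activation $T$. The *exact network* uses $\int F_ig\,d\mu$ in place of $S_i/m$.

### B. Approximation criterion

We fix widths $k_m$ such that
$$k_m\to\infty,\qquad \frac{k_m\log m}{m}\to\alpha\in[0,\infty],\tag{2}$$
where the logarithm is natural. For a bounded $\Phi:B\to\mathbb R$, let $e(\Phi)$ be the infimum of the $\epsilon>0$ for which some networks $\widehat H_m$, with $m$ points and at most $k_m$ functional neurons, satisfy
$$\lim_{m\to\infty}\ \sup_{g\in B}\ \mathbb P\big(|\widehat H_m(g)-\Phi(g)|>\epsilon\big)=0.\tag{3}$$
All the weights may depend on $m$ and $\sigma$.

### C. Functionals that depend on oscillations

A *Young measure* is a probability measure $\nu(dx,dy)=\mu(dx)\nu_x(dy)$ on $\Omega\times\mathbb R$. It describes a function whose values near $x$ oscillate with distribution $\nu_x$. Its local mean is $\bar\nu(x)=\int y\,\nu_x(dy)$. We identify $g$ with the Young measure $\nu_x=\delta_{g(x)}$.

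Let $\mathcal Y$ be the set of Young measures with $\int|y|^pd\nu\le1$, with the narrow topology. Call $\nu$ *tame* if $y$ is $\nu$-essentially bounded and $\int|y|^pd\nu<1$. Each $\nu\in\mathcal Y$ is the limit of its tame images $\nu^{[j]}$ under $y\mapsto(1-1/j)\max(-j,\min(y,j))$. We use three standard facts [11]:

- $\mathcal Y$ is compact and metrizable.
- The map $\nu\mapsto\int\phi\,d\nu$ is continuous on $\mathcal Y$ if $\phi$ is measurable in $x$, continuous in $y$, and bounded by $C(1+|y|^r)$ for some $0\le r<p$.
- Since $\mu$ is atomless, a Young measure carried by $\{|y|\le R\}$ is a limit of functions bounded by $R$. Applied to tame measures, this shows that $B$ is dense in $\mathcal Y$.

For a Borel set $A$, let $\Pi_A\nu$ be obtained by replacing $\nu_x$ with $\delta_{\bar\nu(x)}$ for $x\notin A$. It belongs to $\mathcal Y$ by Jensen's inequality. Put
$$\mathcal C_A=\{\Phi\in C(\mathcal Y):\ \Phi\circ\Pi_A=\Phi\},$$
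and identify these functions with their restrictions to $B$. By the Stone–Weierstrass theorem, $\mathcal C_A$ consists of the uniform limits of polynomials in the real and imaginary parts of
$$\int fg\,d\mu\quad(f\text{ bounded}),\qquad\int_De^{i\omega g}d\mu\quad(D\subset A,\ \omega\in\mathbb R).\tag{4}$$
In particular, $\mathcal C_\emptyset$ is the space of weakly continuous functionals on $B$, which is the uniform closure of the exact networks.

The *extent* of $\Phi\in\mathcal C_\Omega$ is
$$\operatorname{ext}(\Phi)=\min\{\mu(A):\ \Phi\in\mathcal C_A\}.$$
The minimum exists because the admissible sets $A$ are stable under countable intersections. This follows from $\Pi_A\Pi_{A'}=\Pi_{A\cap A'}$ and the continuity of $\Phi$.

## III. Theoretical results

The assumptions of section II, including (2), hold throughout.

### A. The threshold

**Theorem 1.** *Let $\sigma>0$ and let $\Phi:B\to\mathbb R$ be bounded. Then $e(\Phi)=0$ if and only if $\Phi\in\mathcal C_\Omega$ and $\operatorname{ext}(\Phi)\le\alpha$.*

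*Proof:* See sections VI-B and VI-E. ■

Thus $m/\log m$ functional neurons give access to all of $\mathcal C_\Omega$, and the constant $1$ in front of $m/\log m$ is optimal. A narrower network has to choose the region in which it captures oscillations.

### B. Too many measurement points

**Theorem 2.** *Let $\sigma>0$, $\alpha=0$ and $\Phi\in\mathcal C_\Omega$. Then*
$$e(\Phi)=\inf_{\Psi\in\mathcal C_\emptyset}\sup_B|\Phi-\Psi|=\tfrac12\max\big\{\Phi(\nu^1)-\Phi(\nu^0):\ \nu^0,\nu^1\in\mathcal Y,\ \bar\nu^0=\bar\nu^1\big\}.\tag{5}$$

*Proof:* See section VI-E. ■

In this regime the whole advantage of sampling is lost: the best error equals that of exact networks.

### C. Noise free measurements

**Theorem 3.** *Let $\sigma=0$. The conditions of theorem 1 are still necessary for $e(\Phi)=0$, and (5) still holds for $\alpha=0$ and $\Phi\in\mathcal C_\Omega$. If $k_m/m\to\infty$, then $e(\Phi)=0$ for every $\Phi\in\mathcal C_\Omega$.*

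*Proof:* See section VI-F. ■

## IV. An example

Let $\Phi_A(g)=\int_A|g|^rd\mu$, with $0<r<p$. This functional belongs to $\mathcal C_A$. For $\nu_x=\frac12(\delta_{-1}+\delta_1)$, we have $\Phi_A(\nu)=\mu(A)$ and $\Phi_A(\Pi_{A'}\nu)=\mu(A\cap A')$. Hence $\operatorname{ext}(\Phi_A)=\mu(A)$.

Now take $A=\Omega$, $r=2<p$ and $\sigma>0$. The energy has values in $[0,1]$, so a constant network has error $1/2$. Comparing $\nu$ with the zero function shows that the right side of (5) is also $1/2$. As $k\to\infty$, we obtain the following errors.

| evaluation of the $k$ functional neurons | best limiting error |
|---|---|
| $m\sim t\,k\log k$ points, $0<t\le1$ | $0$ |
| $m\sim t\,k\log k$ points, $t>1$ | positive |
| $m/(k\log k)\to\infty$ | $1/2$ |
| exact integrals | $1/2$ |

In the second and third rows, the best error becomes zero if we first discard enough measurements.

## V. Conclusion

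Under Gaussian noise, we have characterized the functionals that sampled functional MLP approximate on a ball of $L^p(\mu)$. The answer depends on the width only through the limit of $k\log m/m$. It does not conflict with the consistency theorem of [1], which concerns a fixed architecture and a fixed input distribution.

Our results are about expressive power in the worst case. The networks we construct use weights of very different magnitudes, and we make no claim about training them. We have not determined the positive values of $e(\Phi)$ for $0<\alpha<1$, nor treated $p=1$ and $p=\infty$. Without noise, a gap remains between the necessary width $m/\log m$ and the sufficient condition $k/m\to\infty$.

## VI. Proofs

### A. Preliminaries

For a finite positive measure $\lambda$ on $\Omega\times\mathbb R$ with mass $|\lambda|$, let $F_*\lambda$ be the image of $\lambda\otimes N(0,1)$ under $(x,y,z)\mapsto(y+\sigma z)F(x)$. Define
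$$\mathsf S(\lambda)=\big(F_*\lambda+(1-|\lambda|)\delta_0\big)^{*m}\quad(|\lambda|\le1),\qquad\mathsf P(\lambda)=e^{-m|\lambda|}\sum_{j\ge0}\frac{(mF_*\lambda)^{*j}}{j!}.$$
These are the laws of sums with a binomial and a Poisson number of terms. The vector $S$ in (1) has law $\mathsf S(g)$, and $\mathsf P(\lambda+\lambda')=\mathsf P(\lambda)*\mathsf P(\lambda')$.

For any input $\nu\in\mathcal Y$, Hölder's inequality shows that replacing $F$ by $F'$ changes $S$ by at most $Cm\sum_i\|F_i-F_i'\|_q$ in mean. This has three consequences.

**(P1)** Every network has the form $h(S)$ with $h$ bounded and continuous. Conversely, in (3) we may use any $F\in L^q(\mu)^k$ and any continuous $h$. Indeed, for fixed $m$ the laws of $S$ are uniformly tight. On a compact cube, $h$ is a continuous function of $(T(S_i/m))_i$, which a numerical MLP approximates uniformly [12].

**(P2)** The map $\nu\mapsto\mathsf S(\nu)$ is narrowly continuous on $\mathcal Y$. This is clear for continuous $F$, and follows in general by approximation. If $e(\Phi)=0$, clipping the outputs to $[-\sup|\Phi|,\sup|\Phi|]$ shows that $\Phi$ is a uniform limit on $B$ of functions $\nu\mapsto\int h\,d\mathsf S(\nu)$. Hence $\Phi\in\mathcal C_\Omega$.

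**(P3)** If $\Phi\in\mathcal C_\Omega$ and $\widehat H_m=h_m(S)$, then (3) implies
$$\sup_{\nu\in\mathcal Y}\mathsf S(\nu)\big(|h_m-\Phi(\nu)|>\epsilon\big)\to0.\tag{6}$$
Indeed, this probability is lower semicontinuous in $\nu$ by (P2), and $B$ is dense.

### B. Sufficiency in theorem 1

Let $\Phi\in\mathcal C_A$ with $\mu(A)\le\alpha$. Up to an arbitrarily small uniform error, $\Phi$ is a polynomial in finitely many functionals (4). Each linear one is estimated by one neuron, since the law of large numbers is uniform for variables bounded in $L^p$. This settles the case $\mu(A)=0$.

Otherwise, we may assume that the sets $D$ are disjoint and of positive measure. After shrinking them slightly, we may also assume that $(1+\varepsilon)\sum\mu(D)<\alpha$ for some $\varepsilon>0$. It remains to estimate $\int_De^{i\omega g}d\mu$ with
$$\lfloor(1+\varepsilon)\mu(D)m/\log m\rfloor$$
neurons whose weight functions do not depend on $\omega$.

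Divide $D$ into that many cells of equal measure $\pi$, so that $m\pi\sim(\log m)/(1+\varepsilon)$. Divide each cell into $m^3$ numbered subcells of equal measure. For $x$ in subcell $j$, let $C(x)$ be the union of the subcells of the same cell with number at least $j$, and put $u(x)=\mu(C(x))\le\pi$.

*An ideal estimator.* Using the weighting of Horvitz and Thompson [13], let $W=\frac1m\sum_lW_l$, where $W_l=0$ if $X_l\notin D$, and otherwise
$$W_l=e^{i\omega Y_l}\,\frac{\mathbf 1\{X_{l'}\notin C(X_l)\text{ for all }l'\ne l\}}{(1-u(X_l))^{m-1}}.$$
With $\phi=\mathbf 1_De^{i\omega g-\sigma^2\omega^2/2}$, we have $\mathbb EW=\int\phi\,d\mu$ and
$$\mathbb E|W_l|^2\le(1-\pi)^{-m}=m^{1/(1+\varepsilon)+o(1)}=o(m).$$
Moreover, $\mathbb EW_1\overline{W_2}$ is the integral of $\phi(x)\overline{\phi(x')}$ times a factor. This factor vanishes when $x$ and $x'$ share a cell, which happens on a set of measure at most $\pi$. Elsewhere it equals
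$$\frac{(1-u(x)-u(x'))^{m-2}}{(1-u(x))^{m-1}(1-u(x'))^{m-1}}=1+O(\pi+m\pi^2).$$
So the variance of $W$ tends to zero, uniformly in $g$.

*Computing it.* Give each cell one neuron, whose weight function is $Q^j$ on subcell $j$ and zero outside the cell, where $Q=m^7$. Since $\sigma>0$, the following holds with probability $1-O(1/m)$, uniformly on $B$: no subcell contains two points, and $m^{-2}\le|Y_l|\le m^2$ for all $l$.

On this event, let $s$ be the sum computed by the neuron of a cell. If the cell is empty, $s=0$. Otherwise, let $j$ be its highest occupied subcell and $Y$ the value measured there. Then $|Q^{-j}s-Y|\le m^{-4}$, so $s$ belongs to
$$I_j=\{s:\ \tfrac12m^{-2}\le Q^{-j}|s|\le2m^2\}.$$
For $m\ge2$ these compact sets are disjoint. Choose a continuous function that vanishes at $0$ and equals $e^{i\omega s/Q^j}(1-u_j)^{1-m}$ on $I_j$, where $u_j$ is the value of $u$ on subcell $j$. Summing it over the cells and dividing by $m$ gives $W+o(1)$. We multiply by $e^{\sigma^2\omega^2/2}$ and apply (P1). ■

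### C. Two lemmas

The first lemma puts arbitrary weight functions in isotropic position, after shrinking them on a small set. It is a form of the scatter estimator of Maronna [14], with a subspace condition as in [15]. We give the proof because the constant matters.

**Lemma 1.** *Let $\mu'$ be a finite measure on $\Omega$, $F\in L^1(\mu')^k$ and $\beta>0$. There are a subspace $V\subset\mathbb R^k$, an inner product on $V$ and a measurable $s:\Omega\to[0,1]$ such that $f=sF$ takes its values in the unit ball of $V$, and*
$$\int\langle f,v\rangle f\,d\mu'=\beta v\quad(v\in V),\qquad\mu'(s<1)\le\beta k.$$

*Proof:* Choose $V$ of minimal dimension subject to $\mu'(F\notin V)\le\beta\operatorname{codim}V$, and set $s=0$ where $F\notin V$. If $V=\{0\}$, set $s=1$ elsewhere and stop. Otherwise, minimality gives
$$\mu'(F\in V\setminus V')>\beta\dim(V/V')\tag{7}$$
for every proper subspace $V'$ of $V$. Let $\varrho(t)=t$ on $[0,1]$ and $\varrho(t)=1+\log t$ for $t>1$. For positive definite $Q$ on $V$, put
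$$J(Q)=\int_{F\in V}\varrho(F^TQF)\,d\mu'-\beta\log\det Q.$$

Take a minimizing sequence, with eigenvalues $e^{t_1}\ge e^{t_2}\ge\cdots$ and orthonormal eigenvectors $v_1,v_2,\dots$, which we may assume convergent. By (7) and Fatou's lemma, there are $\varepsilon>0$ and $\beta'>\beta$ such that the nested sets
$$\{F\in V,\ \max_{i\le j}|F^Tv_i|>\varepsilon\}$$
eventually have measure at least $\beta'j$. On the $j$th set, the integrand is at least $(t_j+2\log\varepsilon)_+$. Summation by parts gives
$$J(Q)\ge\sum_j\big[\beta'(t_j+2\log\varepsilon)_+-\beta t_j\big].$$
The $t_j$ therefore stay bounded, and $J$ has a minimizer $Q$.

Use the inner product defined by $Q$, and put $s=\min(1,1/|F|)$ where $F\in V$. The equation $dJ(Q)=0$ is the required identity. Its trace gives $\mu'(F\in V,\ s<1)\le\int|f|^2d\mu'=\beta\dim V$. ■

The second lemma uses a band limited deconvolution kernel, as in [16]. We write $\gamma_\tau$ for the density of $N(0,\tau^2)$.

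**Lemma 2.** *Let $\sigma,\delta>0$ and $\tau^2=\sigma^2\delta\log m$. There is a real Schwartz function $\kappa$ with $\int\kappa=1$, independent of $m$, such that*
$$\int G\,(\kappa*\gamma_\sigma)=G(0)+O(m^{-2}),\qquad\int G'\,(\kappa*\gamma_\sigma)=G'(0)+O(m^{-2}),$$
*uniformly over the functions $G=\gamma_\tau*G_0$ with $|G_0|\le1$.*

*Proof:* Let $\omega_0^2=8/(\sigma^2\delta)$. Choose a smooth, even, compactly supported $\chi$ equal to $1$ on $[-\omega_0,\omega_0]$, and set $\hat\kappa(\omega)=\chi(\omega)e^{\sigma^2\omega^2/2}$. The errors are at most $\|r\|_1$ and $\|r'\|_1$, where $\hat r=(\chi-1)e^{-\tau^2\omega^2/2}$. By the inequality $\|f\|_1\le C\|\hat f\|_{H^1}$, both are $O(e^{-\tau^2\omega_0^2/4})=O(m^{-2})$. ■

### D. Indistinguishable inputs

We use the classical method of two priors (see [17] for its use in norm estimation). Two inputs with the same local mean produce different fluctuations of $S$. We perturb each input at random, so as to translate $S$ by a copy of the *other* input's fluctuation. The two resulting laws agree because convolution is commutative. The difficulty is to translate $S$ without otherwise changing its law.

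Let $\sigma>0$, $\alpha<1$ and $\Phi\in\mathcal C_\Omega$, and consider networks satisfying (6). The dependence on $m$ is often left implicit. Fix constants
$$1<\ell<\ell_1,\qquad\ell_2>0,\qquad\alpha(\ell_1+\ell_2)<1,$$
and put $\beta_j=\ell_j(\log m)/m$.

Apply lemma 1 to $(\mu,F,\beta_1)$, obtaining $s_1$ and $f_1$, and let $E=\{s_1=1\}$. Apply it again to $(\mu|_E,F,\beta_2)$, obtaining $s_2$ and $f_2$, and let $D=E\cap\{s_2=1\}$. Then $\mu(D)\ge1-k_m(\beta_1+\beta_2)$. From now on we work along a subsequence on which $\mathbf 1_D$ converges weak-$*$ in $L^\infty(\mu)$ to a function $w$. We have
$$0\le w\le1,\qquad\int w\,d\mu\ge1-\alpha(\ell_1+\ell_2).\tag{8}$$
The construction of $w$ uses only the weight functions, $\ell_1$ and $\ell_2$.

Choose $\delta\in(0,1)$ with $(1-\delta+\delta\log\delta)\ell>1$, take $\kappa$ from lemma 2, and put
$$c=(1+\|\kappa\|_1+\|\kappa'\|_1)^{-1},\qquad\rho=c\,(\kappa+|\kappa|+|\kappa'|).$$
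Then $\rho$ is a probability density with finite moments, depending only on $\sigma$ and $\ell$. It satisfies
$$\rho\ge c|\kappa'|,\qquad\rho-c\kappa\ge c|\kappa'|.\tag{9}$$

**Proposition 1.** *Let $\nu,\nu^0,\nu^1$ be Young measures carried by $\{|y|\le R\}$, with $\bar\nu^0=\bar\nu^1$. Let $a,\theta,\eta>0$ have sum $1$. Put*
$$t=\frac{3}{c\eta\ell_2},\qquad\Gamma=\mathbb E\big[(R+\sigma|Z_1|)^2e^{t(R+\sigma|Z_1|)}\big],$$
*and assume that*
$$a\ell_1\ge\ell,\qquad\theta\ell_2t^2\Gamma\le1.\tag{10}$$
*If the two measures*
$$\zeta^i=a\nu+\theta\nu^0+i\theta w(\nu^1-\nu^0)+\eta\,\mu\otimes\rho,\qquad i=0,1,$$
*satisfy $\int|y|^pd\zeta^i<1$, then $|\Phi(\zeta^1)-\Phi(\zeta^0)|\le2\epsilon$.*

*Proof:* **Step 1: encoding a fluctuation.** With the second inner product, define
$$K(x,x')=\mathbf 1_E(x)s_2(x)\langle f_2(x),f_2(x')\rangle,\qquad x'\in D.$$
Lemma 1 gives
$$|K|\le1,\qquad\int_DK(x,x')^2d\mu(x')\le\beta_2,\qquad\int K(x,x')F(x)\,d\mu(x)=\beta_2F(x').$$

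Fix $i\in\{0,1\}$. Draw an auxiliary Poisson process of intensity $m\theta\mathbf 1_D\nu^{1-i}$, add independent $N(0,\sigma^2)$ noise to its values, and call the resulting points $(X_j',Y_j')$. Put $L=m\beta_2=\ell_2\log m$. Let $\xi$ and $Lb(x)$ be the centered versions of
$$\sum_jY_j'F(X_j')\qquad\text{and}\qquad\sum_jY_j'K(x,X_j').$$
Then $b$ vanishes outside $E$, and
$$\xi=m\int bF\,d\mu.\tag{11}$$
The law of $\xi$ is $\mathsf P(\theta\mathbf 1_D\nu^{1-i})*\delta_{-z}$, where $z=m\theta\int_D\bar\nu^0F\,d\mu$ does not depend on $i$.

The variance and exponential formulas for Poisson sums, with $e^u-1-u\le u^2e^{|u|}$ and (10), give
$$\mathbb Eb(x)^2\le\theta\Gamma/L\to0,\qquad\mathbb Ee^{\pm tLb(x)}\le e^{\theta Lt^2\Gamma}\le m.$$
Let $\tilde b$ be $b$ clipped to $[-c\eta,c\eta]$. Since $tLc\eta=3\log m$, we have $\mathbb E(|b(x)|-c\eta)_+\le2m^{-2}/(tL)$. Thus
$$\mathbb E\|\tilde b\|_1\to0,\qquad m\,\mathbb E\|b-\tilde b\|_1\to0.\tag{12}$$

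**Step 2: the random inputs.** Let $\zeta_m^i$ be $\zeta^i$ with $\mathbf 1_D$ in place of $w$. Define
$$\Delta=-(\tilde b\mu)\otimes\kappa',\qquad\lambda^i=\zeta_m^i-c\eta(\mathbf 1_D\mu)\otimes\kappa.$$
By (9), the measures $\zeta_m^i+\Delta$ and $\lambda^i+r\Delta$, for $0\le r\le1$, all dominate $a\nu$. The first is a Young measure, since $\int\kappa'=0$. By (12), it converges in probability to $\zeta^i$, together with its $p$th moment. In particular, it belongs to $\mathcal Y$ with probability tending to $1$.

Fix $\epsilon'>\epsilon$ and let $O_i=\{|h_m-\Phi(\zeta^i)|\le\epsilon'\}$. By (6) and the continuity of $\Phi$,
$$\mathsf S(\zeta_m^i+\Delta)(O_i)\to1\quad\text{in probability}.\tag{13}$$
In steps 3 to 5 we condition on the auxiliary process.

**Step 3: smoothing.** In each sum below, call *background points* those drawn from the component $a\nu$. Their number $N$ is binomial or Poisson with mean $am$, so $N/(am)\to1$ in probability. Given $N$, their locations are independent with law $\mu$.

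We use the matrix Chernoff inequality [18, Theorem 1.1]. Take $N$ independent positive semidefinite operators, in dimension at most $k$, with norm at most $1$ and mean $\beta I$. The probability that their sum does not dominate $\delta N\beta I$ is at most
$$k\exp\big(-(1-\delta+\delta\log\delta)N\beta\big).$$
Apply this to the operators $f_1(X_l)\otimes f_1(X_l)$. The bound tends to zero in probability, by (10), the choice of $\delta$, and $k_m=o(m)$. Now $s_1\le1$, and $F=f_1$ has norm at most $1$ on $E$. So with probability $1-o(1)$,
$$\sigma^2\sum_{\text{background}}F(X_l)F(X_l)^T\succeq\tau^2F(x)F(x)^T\qquad\text{for all }x\in E.\tag{14}$$

Condition on the background points, but not on their noise, and suppose that (14) holds. Their sum $\Sigma$ is Gaussian, with covariance equal to the left side of (14). Hence, for $x\in E$, any $|\varphi|\le1$ and any random vector $W$ independent of $\Sigma$, the function
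$$G_x(y)=\mathbb E\varphi\big(\Sigma+W+yF(x)\big)\tag{15}$$
has the form $\gamma_\tau*G_0$ required in lemma 2. It also satisfies $|G_x'|\le1/\tau$.

**Step 4: passing to Poisson sums.** Compare $\mathsf S(\zeta_m^i+\Delta)$ with $\mathsf S(\lambda^i+\Delta)$, using the same background points. The two laws of a remaining summand differ by
$$\frac{c\eta}{1-a}\int_D(\Lambda_x-\delta_0)\,d\mu(x),$$
where $\Lambda_x$ is the image of the signed density $\kappa*\gamma_\sigma$ under $y\mapsto yF(x)$. Replace these summands one at a time. By (15) and lemma 2, each replacement changes the expectation of $\varphi$ by $O(m^{-2})$. The two laws are therefore within $o(1)$ in total variation, uniformly in $\Delta$.

The mass $v=1-c\eta\mu(D)$ of $\lambda^i+\Delta$ is bounded away from $1$, by (8). The laws $\mathsf S(\lambda^i+\Delta)$ and $\mathsf P(\lambda^i+\Delta)$ differ only in the distribution of the number $j$ of terms, and
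$$\frac{\mathrm{Bin}_{m,v}(j)}{\mathrm{Poi}_{mv}(j)}=\frac{\mathrm{Poi}_{m(1-v)}(m-j)}{\mathrm{Poi}_m(m)}.$$
For each fixed $u>0$, Stirling's formula bounds this ratio below on $|j-mv|\le u\sqrt m$. With Chebyshev's inequality, for large $m$ and every event $O$,
$$\mathsf P(\lambda^i+\Delta)(O)\le u^{-2}+C_u\,\mathsf S(\lambda^i+\Delta)(O).$$
Applying this to the complement of $O_i$, we deduce from (13) that
$$\mathsf P(\lambda^i+\Delta)(O_i)\to1\quad\text{in probability}.\tag{16}$$

**Step 5: the perturbation acts as a translation.** Condition as in step 3. Let $\varphi$ be smooth and compactly supported, with $|\varphi|\le1$. For $0\le r\le1$, let $W_r$ have law $\mathsf P(\lambda^i-a\nu+r\Delta)*\delta_{(1-r)\xi}$, and define $G_x$ by (15) with $W=W_r$. Differentiate the series defining $\mathsf P$, integrate by parts in $y$, and use (11). This gives
$$\frac d{dr}\mathbb E\varphi(\Sigma+W_r)=m\int_E\Big[\tilde b(x)\int G_x'\,(\kappa*\gamma_\sigma)-b(x)G_x'(0)\Big]d\mu(x).$$
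By lemma 2, the absolute value of this derivative is at most $O(1/m)+m\|b-\tilde b\|_1/\tau$. We integrate over $r$ and remove the conditioning on the background points:
$$\big\|\mathsf P(\lambda^i+\Delta)-\mathsf P(\lambda^i)*\delta_\xi\big\|_{TV}\le o(1)+m\|b-\tilde b\|_1/\tau.$$
Here the term $o(1)$ is deterministic.

**Step 6: conclusion.** Average over the auxiliary process. By (12) and (16), the set $O_i$ has probability tending to $1$ under
$$\mathsf P\big(\lambda^i+\theta\mathbf 1_D\nu^{1-i}\big)*\delta_{-z}.$$
This law is the same for $i=0$ and $i=1$, because $\lambda^1-\lambda^0=\theta\mathbf 1_D(\nu^1-\nu^0)$. So $O_0$ and $O_1$ eventually intersect, which gives $|\Phi(\zeta^1)-\Phi(\zeta^0)|\le2\epsilon'$. Let $\epsilon'\downarrow\epsilon$. ■

### E. Necessity in theorem 1, and theorem 2

*Necessity.* Suppose that $e(\Phi)=0$. By (P2), $\Phi\in\mathcal C_\Omega$. Since the extent is at most $1$, we may assume $\alpha<1$. A diagonal argument gives one sequence of networks satisfying (6) for every $\epsilon>0$. Construct $w$ from this sequence.

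Fix $\varepsilon>0$ and let $A=\{w<\varepsilon\}$. Let $\nu^0$ be tame and put $\nu'=\Pi_A\nu^0$. Choose $\eta$ small, then $\theta$ small enough for (10) to hold with $a=1-\eta-\theta$. Take an integer $N\ge a/(\theta\varepsilon)$ and set
$$\nu^1=\nu^0+\frac{a\,\mathbf 1_{\Omega\setminus A}}{N\theta w}(\nu'-\nu^0).$$
Each $\nu^1_x$ is a convex combination of $\nu^0_x$ and $\nu'_x$. So $\nu^1$ is a Young measure with the same local mean as $\nu^0$, and
$$\theta w(\nu^1-\nu^0)=\frac aN(\nu'-\nu^0).$$

Apply proposition 1 with $\nu=\nu^0+\frac jN(\nu'-\nu^0)$, for $j=0,\dots,N-1$. The moments to be checked are at most $(1-\eta)\int|y|^pd\nu^0+\eta\int|y|^p\rho$, which is less than $1$ for small $\eta$. Since $\epsilon$ is arbitrary, each application gives an equality. Chaining them yields
$$\Phi(a\nu^0+\theta\nu^0+\eta\,\mu\otimes\rho)=\Phi(a\nu'+\theta\nu^0+\eta\,\mu\otimes\rho).$$
Letting $\theta\to0$ and then $\eta\to0$, we obtain $\Phi(\nu^0)=\Phi(\Pi_A\nu^0)$.

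For any $\nu\in\mathcal Y$, the local means of $\nu^{[j]}$ converge almost everywhere to $\bar\nu$, so $\Pi_A\nu^{[j]}\to\Pi_A\nu$. Hence $\Phi\in\mathcal C_A$. Intersecting over $\varepsilon=1,\frac12,\frac13,\dots$ gives $\Phi\in\mathcal C_{\{w=0\}}$. By (8), $\operatorname{ext}(\Phi)\le\alpha(\ell_1+\ell_2)$. Finally, let $\ell_1\downarrow1$ and $\ell_2\downarrow0$. ■

*Theorem 2.* Let $d$ and $d'$ be the middle and right terms of (5). Section VI-B shows that $e(\Psi)=0$ for $\Psi\in\mathcal C_\emptyset$, so $e(\Phi)\le d$.

Let $\Phi^+(g)$ and $\Phi^-(g)$ be the maximum and minimum of $\Phi$ on $\{\nu\in\mathcal Y:\bar\nu=g\}$. In its weak topology, $B$ is compact and metrizable, $\Phi^+$ is upper semicontinuous and $\Phi^-$ is lower semicontinuous. Since $\Phi^+-d'\le\Phi^-+d'$, Hahn's insertion theorem gives a weakly continuous $\Psi$ between these two functions. Then $|\Phi-\Psi|\le d'$ on $B$, so $d\le d'$.

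It remains to show that (6) implies
$$|\Phi(\nu^1)-\Phi(\nu^0)|\le2\epsilon\qquad\text{whenever }\bar\nu^0=\bar\nu^1.\tag{17}$$
We may assume that both measures are tame. To see this, clip their values at level $j$. The new local means are bounded, and their difference tends to zero in $L^p(\mu)$. Translate the fibers of one measure to make the means equal, then multiply all values by a suitable factor tending to $1$.

Take $\ell=2$, $a=\eta$ small, $\theta=1-2\eta$ and $\ell_1=2/\eta$. Condition (10) holds for large $\ell_2$. These choices are allowed because $\alpha=0$, and (8) gives $w=1$. Proposition 1, with $\nu=\nu^0$, now applies to
$$\zeta^i=\eta\nu^0+(1-2\eta)\nu^i+\eta\,\mu\otimes\rho.$$
As $\rho$ does not depend on $\eta$, letting $\eta\to0$ proves (17). Thus $d'\le e(\Phi)$. ■

### F. Proof of theorem 3

Section VI-A holds for $\sigma=0$, and so do the inequalities $e(\Phi)\le d\le d'$. For $s>0$, let $J_s\nu$ be the law of
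$$\Big(X,\ \frac{Y+sZ}{1+s\|Z\|_p}\Big),$$
where $(X,Y)$ has law $\nu$ and $Z$ is an independent standard Gaussian variable. The map $J_s:\mathcal Y\to\mathcal Y$ is continuous, and $J_s\nu\to\nu$ as $s\to0$.

Suppose that noise free networks satisfy (6) for $\Phi$. After a rescaling of the argument of $h_m$, the same weight functions satisfy (6) for $\Phi\circ J_s$ at noise level $s$. The function $w$ does not depend on $s$. Section VI-E therefore gives $\Phi\circ J_s\in\mathcal C_{\{w=0\}}$ when $e(\Phi)=0$ and $\alpha<1$. It also gives (17) for $\Phi\circ J_s$ when $\alpha=0$. Both conclusions pass to the limit $s\to0$.

Finally, suppose that $k_m/m\to\infty$. Divide each set $D$ in (4) into cells of measure $\pi=o(1/m)$, and use their indicators as weight functions. The expected proportion of points that share a cell is at most $m\pi\to0$. Hence $\frac1m\sum_{\text{cells}}(e^{i\omega S_{\text{cell}}}-1)$ converges in probability to $\int_D(e^{i\omega g}-1)\,d\mu$, uniformly on $B$. We conclude as in section VI-B. ■
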